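# The Exact Loss Factor of Compact Formulations for Robust Mixed 0–1 Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed 0–1 minimization with nonnegative costs under a budget uncertainty set. Atamtürk showed that an α–tight linear programming formulation of a 0–1 problem yields an α–tight formulation of its robust counterpart with a polynomial increase in size. He left open the case in which continuous variables have uncertain costs. We show that this case is governed by an explicit factor ρ ≥ α. From an α–tight nominal formulation we build a (1+ε)ρ–tight robust formulation of polynomial size for every fixed ε > 0, and a ρ–tight one in the Bertsimas–Sim model. We have ρ = α exactly when the continuous variables can consume at most a fraction 1 − 1/α of the budget, and α is then attained. For all rational parameters with at least one uncertain continuous variable, there are nominal problems for which any smaller factor than ρ requires superpolynomial size and is NP–hard to achieve. For an exact nominal formulation, one uncertain continuous variable and one allowed deviation, ρ = 4/3.

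**Key words.** Robust optimization – Extended formulations – Integrality gap – Inapproximability

## 1. Introduction

For 0–1 problems, protecting the objective against a limited number of deviations costs little. Bertsimas and Sim [4] reduce the robust problem to $n+1$ nominal ones, and Atamtürk [1] proves the polyhedral counterpart of this reduction. Later work treats several budget constraints [7, 14] and strengthens the formulations used in branch–and–bound [6, 10]. Less is known when the uncertain costs belong to variables that are not binary. Goetzmann, Stiller and Telha [8] handle integer variables, given a solver for piecewise linear objectives. Elbassioni [7] preserves the nominal guarantee for general integer sets, but for the expected cost of a random solution. Here we assume a guarantee for linear objectives only, and we ask for a single robust solution.

### 1.1. Problem description

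Let $\mathcal F_{LP}=\{x\in\mathbb R^n: Ax\le t\}$ be a rational polyhedron with $m$ constraints, which include $x\ge 0$ and $x_i\le 1$ for $i\in B\subseteq[1,n]$. The *nominal problem* is

$$\min\{c'x: x\in\mathcal F\},\qquad \mathcal F=\{x\in\mathcal F_{LP}: x_i\in\{0,1\},\ i\in B\}\neq\emptyset. \tag{1}$$

We call $\mathcal F_{LP}$ *α–tight* if $\min_{\mathcal F}c'x\le\alpha\min_{\mathcal F_{LP}}c'x$ for every $c\ge0$.

As in [1], the costs are $c_i=a_i+d_iw_i$, where $0\le w\le b$ and $\mathbf 1'w\le h$. The data are rational, with $a,d\ge0$ and $b,h>0$. The *Bertsimas–Sim model* is the case $b=\mathbf 1$, $h=\Gamma\ge 1$. The largest total deviation at a point $x\ge 0$ is

$$g(x)=\max\Big\{\sum_i d_iw_ix_i: 0\le w\le b,\ \mathbf 1'w\le h\Big\}=\min_{z\ge0}\Big\{hz+\sum_i b_i(d_ix_i-z)^+\Big\}, \tag{2}$$

where the second equality is linear programming (LP) duality. The *robust problem* is

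$$\xi=\min\{f(x):x\in\mathcal F\},\qquad f(x)=a'x+g(x). \tag{3}$$

By (2), it has the formulation

$$\text{(RPM)}\qquad\min\{a'x+b'y+hz:\ x\in\mathcal F,\ y_i+z\ge d_ix_i,\ i\in[1,n],\ y\ge0,\ z\ge0\}.$$

Let $C=\{i\notin B:d_i>0\}$ index the uncertain continuous variables, and put $q=|C|$ and $\beta=\sum_{i\in C}b_i/h$. Lowering a bound $b_i>h$ to $h$ leaves the uncertainty set unchanged, so we assume $b_i\le h$ for $i\in C$.

A *relaxation* of (3) is a linear system in $x$, $\eta$ and auxiliary variables whose projection contains $\{(x,\eta):x\in\mathcal F,\ \eta\ge g(x)\}$. It may depend on $A,t,d,b,h$, but not on $a$. Its *size* is the number of its variables and constraints. It is *κ–tight* if, for every $a\ge0$, each of its points satisfies $\xi\le\kappa(a'x+\eta)$. Adding the constraints of RPM and $\eta\ge b'y+hz$ turns a relaxation into a mixed 0–1 formulation of (3) that is at least as tight.

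### 1.2. Motivation and outline

The main result of [1], Theorem 6 there, gives an α–tight relaxation of (3) of size polynomial in $m+n$ when $\mathcal F_{LP}$ is α–tight and $C=\emptyset$. Section 4 of that paper raises two questions for $C\ne\emptyset$. Does the theorem extend? Is (3) polynomially solvable whenever (1) is? We answer both in terms of the number

$$\rho=\sup_{\tau>0}\frac{h+\tau}{h+s(\tau)^+},\qquad\text{where}\quad s(\tau)=\frac{\tau}{\alpha}-\sum_{i\in C}\frac{b_i\tau}{\tau+b_i}. \tag{4}$$

Section 2 develops the rounding argument that leads to (4). Section 3 gives the positive results. If $\beta\le1-1/\alpha$, the theorem of [1] holds with the same factor α and the same order of size. For arbitrary β we obtain the factor $(1+\varepsilon)\rho$ with size polynomial in $m+n$ and $1/\varepsilon$. In the Bertsimas–Sim model we obtain ρ itself with polynomial size. The factor $(1+\varepsilon)\rho$ is also reachable with an α–approximation algorithm for (1) in place of a formulation.

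Section 4 shows, for rational parameters and $q\ge1$, that no smaller factor than ρ holds for all nominal problems. The bound for relaxations is unconditional, and the bound for algorithms assumes $\mathcal P\ne\mathcal{NP}$. In particular, the second question has a negative answer already for $q=1$, unless $\mathcal P=\mathcal{NP}$. We close in Section 5.

Some related facts are known. A continuous variable can store the value of a linear form, so the $\mathcal{NP}$–hardness of two-scenario problems [13] already gives hardness of exact optimization for $q=2$. If $a=0$ and no binary variable is uncertain, the Bertsimas–Sim objective is a multiple of an ordered weighted average of $q$ costs, for which one nominal call gives the factor $\alpha q/\Gamma$ when $\Gamma\le q$ [11]. The loss incurred by linear objectives in multiobjective problems is analyzed in [3, 9]. Our lower bound starts from the obstacle studied there, a good solution that no linear objective singles out. The formulations use disjunctive programming [2] as in [1], and the function ψ below extends the bilinear objective of [6]. We know of no earlier determination of the factor for (3).

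### 1.3. Notation

We write $[i,j]$ for a range of integers when it is used as an index set, $r^+=\max\{r,0\}$, and $b(C)=\sum_{i\in C}b_i$. The distinct numbers in $\{0\}\cup\{d_i:i\in B\}$ are $0=\delta_0<\dots<\delta_K$, and $\delta_{K+1}=\infty$. Thus $K\le n$.

## 2. Rounding with a linear objective

We begin with the properties of (4). The function $s$ is continuous, tends to $0$ as $\tau\to0$, and tends to $\infty$ as $\tau\to\infty$.

**Proposition 1.**

1. *We have $\alpha\le\rho\le\max\{\alpha,1+\alpha\beta\}$, and $\rho=\alpha$ if and only if $\beta\le1-1/\alpha$.*
2. *The supremum in (4) is unchanged if τ is restricted to rational numbers with $s(\tau)>0$.*
3. *In the Bertsimas–Sim model with $\alpha=1$ and $q\ge1$,*

$$\rho=\begin{cases}\dfrac{(\sqrt\Gamma+1)^2}{(\sqrt\Gamma+1)^2-q}&\text{if } q\le\sqrt\Gamma+1,\\[3mm] 1+\dfrac{q-1}{\Gamma}&\text{otherwise.}\end{cases}$$

*Proof.* 1. The ratio in (4) tends to α as $\tau\to\infty$. Since $s(\tau)\ge\tau/\alpha-b(C)$, we have $h+\tau\le(1+\alpha\beta)h+\alpha s(\tau)^+$. This gives the upper bound, which equals α when $\beta\le1-1/\alpha$. If $\beta>1-1/\alpha$, then $h+\tau-\alpha(h+s(\tau))$ tends to $(1+\alpha\beta-\alpha)h>0$, so $\rho>\alpha$.

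2. The function $s(\tau)/\tau$ is nondecreasing with limit $1/\alpha$. Hence $s$ is positive precisely on some interval $(\tau^*,\infty)$ with $\tau^*\ge0$. The ratio in (4) increases on $(0,\tau^*]$, and the claim follows by continuity.

3. Here $\tau^*=q-1$. For $\tau>\tau^*$ the reciprocal of the ratio is $1-q/(\tau+\Gamma/\tau+\Gamma+1)$. Its infimum is its value at $\tau=\max\{\sqrt\Gamma,q-1\}$. □

For $x\in\mathbb R^n_+$ and $0\le\delta\le z$, let

$$\psi_\delta(x,z)=hz+\sum_{i\in B}b_i(d_i-\delta)^+x_i+\sum_{i\in C}b_i(d_ix_i-z)^+,\qquad\psi(x,z)=\psi_z(x,z).$$

A binary $x_i$ satisfies $(d_ix_i-z)^+=(d_i-z)^+x_i$. Therefore

$$g(x)=\min_{z\ge0}\psi(x,z)\quad\text{for }x\in\mathcal F. \tag{5}$$

The terms of ψ indexed by $C$ are not linear in $x$, so the nominal guarantee does not apply to them. We replace each of them by a chord through the origin. For $\tau\in(0,\infty]$ put $\theta_i=\tau/(\tau+b_i)$, with $\theta_i=1$ if $\tau=\infty$. Define the objective $c(\delta,\tau)\ge0$ by

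$$c_i(\delta,\tau)=\begin{cases}a_i+b_i(d_i-\delta)^+,&i\in B,\\ a_i+\theta_ib_id_i,&i\in C,\\ a_i,&\text{otherwise.}\end{cases}$$

A chord bounds a convex function from above only between its endpoints. The next lemma shows that a cheap solution cannot lie beyond the far endpoint.

**Lemma 1.** *Let $0\le\delta\le z$, $\bar x\in\mathbb R^n_+$, and $\Lambda=a'\bar x+\psi_\delta(\bar x,z)-hz$. Let $c=c(\delta,\tau)$, and let $x\in\mathcal F$ satisfy $c'x\le\alpha c'\bar x$.*

1. *If $\tau=\infty$, then $f(x)\le hz+\alpha(\Lambda+b(C)z)$.*
2. *If $\tau<\infty$ and $\Lambda\le s(\tau)z$, then $f(x)\le(h+\tau)z$.*

*Proof.* For $i\in C$ we have $\theta_id_i\bar x_i\le(d_i\bar x_i-z)^++\theta_iz$. Hence

$$c'x\le\alpha c'\bar x\le\alpha\Big(\Lambda+z\sum_{i\in C}\theta_ib_i\Big). \tag{6}$$

Suppose that

$$(d_ix_i-z)^+\le\theta_id_ix_i\quad\text{for all }i\in C. \tag{7}$$

Then (5) and $\delta\le z$ give $f(x)\le a'x+\psi_\delta(x,z)\le hz+c'x$. For $\tau=\infty$, (7) is immediate, and (6) proves part 1.

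In part 2, the right side of (6) is at most $\alpha z\big(s(\tau)+\sum_{i\in C}\theta_ib_i\big)=\tau z$. All terms of $c'x$ are nonnegative, so $\theta_ib_id_ix_i\le\tau z$ for each $i\in C$. Since $\theta_ib_i=\tau(1-\theta_i)$, this says $(1-\theta_i)d_ix_i\le z$, which gives (7). Thus $f(x)\le hz+c'x\le(h+\tau)z$. □

**Theorem 1.** *If $\mathcal F_{LP}$ is α–tight, then $\xi\le\rho\,\big(a'\bar x+\psi(\bar x,z)\big)$ for all $\bar x\in\mathcal F_{LP}$ and $z\ge0$.*

*Proof.* Apply Lemma 1 with $\delta=z$. For every τ, α–tightness supplies the point $x$ that the lemma requires. If $z=0$, part 1 gives $\xi\le\alpha\Lambda\le\rho\Lambda$. If $z>0$, take any $\bar s>\Lambda/z\ge0$ and choose τ with $s(\tau)=\bar s$. Part 2 and (4) give $\xi\le(h+\tau)z\le\rho(h+\bar s)z$. Now let $\bar s$ decrease to $\Lambda/z$. □

## 3. Strong formulations

### 3.1. A disjunction on the threshold

We first apply the disjunction of [1] to the binary variables and keep the original constraints for the others:

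$$\text{(RPM4)}\qquad\begin{aligned}\min\ \ &a'x+b'y+hz\\ &x=\sum_{k=0}^K\omega^k,\quad z\ge\sum_{k=0}^K\delta_k\lambda_k,\quad\mathbf 1'\lambda=1,\quad\lambda\ge0,\\ &A\omega^k\le\lambda_kt,&&k\in[0,K],\\ &y_i\ge\sum_{k=0}^K(d_i-\delta_k)^+\omega_i^k,&&i\in B,\\ &y_i+z\ge d_ix_i,\quad y_i\ge0,&&i\in[1,n].\end{aligned}$$

Without continuous variables this is the LP relaxation of formulation RP4 in [1], up to redundancy. Its constraints do not depend on $b$ or $h$.

**Theorem 2.** *With $\eta\ge b'y+hz$, RPM4 is a relaxation of (3) of size $O(n(m+n))$. If $\mathcal F_{LP}$ is α–tight, then RPM4 is $\max\{\alpha,1+\alpha\beta\}$–tight. In particular, it is α–tight whenever $\beta\le1-1/\alpha$.*

*Proof.* Let $(x,y,z)$ be feasible for RPM. If $z\ge\delta_K$, take $\lambda_K=1$. Otherwise write $z=\lambda_k\delta_k+\lambda_{k+1}\delta_{k+1}$ as a convex combination of consecutive thresholds. Set the other multipliers to zero and put $\omega^j=\lambda_jx$ for all $j$. For $i\in B$, the function $(d_i-\cdot)^+$ is affine between consecutive thresholds and vanishes from $\delta_K$ on. Hence $\sum_j(d_i-\delta_j)^+\omega^j_i=(d_i-z)^+x_i\le y_i$, and all constraints hold.

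Now take any feasible point of RPM4, and let $c^k=c(\delta_k,\infty)$. By (5), $f(\hat x)\le h\delta_k+(c^k)'\hat x$ for every $\hat x\in\mathcal F$. If $\lambda_k>0$, then $\omega^k/\lambda_k\in\mathcal F_{LP}$, and α–tightness gives

$$\lambda_k\xi\le h\delta_k\lambda_k+\alpha(c^k)'\omega^k.$$

This also holds if $\lambda_k=0$, because $\omega^k\ge0$. Summing over $k$ and using $d_ix_i\le y_i+z$ for $i\in C$, we get

$$\xi\le hz+\alpha\Big(a'x+\sum_{i\in B}b_iy_i+\sum_{i\in C}b_id_ix_i\Big)\le\alpha(a'x+b'y)+(1+\alpha\beta)hz.\qquad\square$$

### 3.2. A disjunction on the consumed budget

To reach the factor ρ we must allow for minimizers in (5) that lie strictly between two thresholds. For $k\in[0,K]$, let $B_k=\{i\in B:d_i>\delta_k\}$ and $W_k(x)=\sum_{i\in B_k}b_ix_i$. For $x\ge0$ and $\delta_k\le z\le\delta_{k+1}$,

$$\psi(x,z)=\sum_{i\in B_k}b_id_ix_i+\big(h-W_k(x)\big)z+\sum_{i\in C}b_i(d_ix_i-z)^+. \tag{8}$$

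The only nonconvex term is the product $W_k(x)z$. We remove it by a second disjunction, on the value of $W_k(x)$. Few values matter.

**Lemma 2.** *Let $x\in\mathcal F$, and suppose that none of $\delta_0,\dots,\delta_K$ attains the minimum in (5). If $z\in(\delta_k,\delta_{k+1})$ attains it, then $h-b(C)<W_k(x)<h$.*

*Proof.* As a function of $z$, (8) has slopes between $h-W_k(x)-b(C)$ and $h-W_k(x)$. If $W_k(x)\le h-b(C)$, it is nondecreasing, so $\delta_k$ is a minimizer. If $W_k(x)\ge h$, then $k<K$ because $W_K=0$. The function is then nonincreasing, so $\delta_{k+1}$ is a minimizer. □

Let $\mathcal J$ be a finite family of closed real intervals. We say that $\mathcal J$ *covers* if it covers every value $W_k(x)$, with $x\in\mathcal F$ and $k\in[0,K]$, that lies strictly between $h-b(C)$ and $h$.

We define two kinds of linear systems in the variables $(x,\eta,z,y_C)$. Both contain

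$$Ax\le t,\qquad \eta\ge hz,\qquad y_i\ge d_ix_i-z,\quad y_i\ge0,\quad i\in C.$$

For $k\in[0,K]$, the system $\mathcal Q_k$ contains in addition

$$z=\delta_k,\qquad\eta\ge hz+\sum_{i\in B}b_i(d_i-\delta_k)^+x_i+\sum_{i\in C}b_iy_i.$$

For $k\in[0,K]$ and $J\in\mathcal J$ with endpoints $\ell\le r$, the system $\mathcal Q_{k,J}$ contains instead

$$\delta_k\le z\le\delta_{k+1},\qquad\ell\le W_k(x)\le r,\qquad\eta\ge\sum_{i\in B_k}b_id_ix_i+(h-r)z+\sum_{i\in C}b_iy_i.$$

The upper bound on $z$ is omitted for $k=K$. Number all these systems, and write the $j$th as $M_j(x,\eta,z,y_C)\le t^j$. Their disjunction [2] is

$$\text{(RPM5)}\qquad\min\Big\{a'x+\eta:\ (x,\eta)=\sum_j(x^j,\eta^j),\ \ M_j(x^j,\eta^j,z^j,y_C^j)\le\lambda_jt^j\ \ \forall j,\ \ \mathbf 1'\lambda=1,\ \lambda\ge0\Big\}.$$

**Lemma 3.** *Suppose that $\mathcal F_{LP}$ is α–tight, that $\mathcal J$ covers, and that its intervals have length at most $\varepsilon h$, where $\varepsilon\ge0$. Then RPM5 is a $(1+\varepsilon)\rho$–tight relaxation of (3), of size $O\big(n(|\mathcal J|+1)(m+n)\big)$.*

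*Proof.* Let $x\in\mathcal F$ and $\eta\ge g(x)$. Choose a minimizer $z$ in (5), a threshold if possible, and set $y_i=(d_ix_i-z)^+$ for $i\in C$. Note that $\eta\ge\psi(x,z)\ge hz$. If $z=\delta_k$, this point satisfies $\mathcal Q_k$. Otherwise $z\in(\delta_k,\delta_{k+1})$ for some $k$, and by Lemma 2 some $J\in\mathcal J$ contains $W_k(x)$. By (8) and $W_k(x)\le r$, the point satisfies $\mathcal Q_{k,J}$. Hence RPM5 is a relaxation.

Next, every point of $\mathcal Q_k$ satisfies $\psi(x,z)\le\eta$. By (8), every point of $\mathcal Q_{k,J}$ satisfies

$$\psi(x,z)\le\eta+\big(r-W_k(x)\big)z\le\eta+\varepsilon hz\le(1+\varepsilon)\eta.$$

In both cases Theorem 1 gives $\xi\le(1+\varepsilon)\rho\,(a'x+\eta)$. Therefore every feasible point of RPM5 satisfies

$$\lambda_j\xi\le(1+\varepsilon)\rho\,(a'x^j+\eta^j)$$

for each $j$ with $\lambda_j>0$. The same holds if $\lambda_j=0$, since then $x^j\ge0$ and $\eta^j\ge hz^j\ge0$. Summing over $j$ proves the tightness. There are $(K+1)(|\mathcal J|+1)$ systems, each of size $O(m+n)$. □

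Two choices of $\mathcal J$ give the main theorem.

**Theorem 3.** *Let $\mathcal F_{LP}$ be α–tight.*

1. *For every $\varepsilon\in(0,1]$, problem (3) has a $(1+\varepsilon)\rho$–tight relaxation of size $O(n(m+n)/\varepsilon)$.*
2. *If $b_i$ is an integer for all $i\in B$, it has a ρ–tight relaxation of size $O\big(n(b(C)+1)(m+n)\big)$. In the Bertsimas–Sim model this size is $O(n(q+1)(m+n))$.*

*Proof.* For part 1, divide the interval from $0$ to $h$ into $\lceil1/\varepsilon\rceil$ equal parts. For part 2, each $W_k(x)$ with $x\in\mathcal F$ is an integer. Let $\mathcal J$ consist of the integers strictly between $h-b(C)$ and $h$, viewed as intervals of length zero. There are at most $\lceil b(C)\rceil$ of them. Apply Lemma 3, with $\varepsilon=0$ in the second case. □

### 3.3. Using only a nominal solver

The same factor can be approached without any formulation of (1).

**Theorem 4.** *Suppose that an oracle returns an α–approximate solution of (1) for every rational $c\ge0$. Let $1/\varepsilon\ge2$ be an integer. Then $O(n\varepsilon^{-2}\log(1/\varepsilon))$ oracle calls and polynomial additional work give $x\in\mathcal F$ with $f(x)\le(1+\varepsilon)^2\rho\,\xi$.*

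*Proof.* Let $\Delta=\{0\}\cup\{j\varepsilon d_i/2:i\in B,\ j\in[1,2/\varepsilon]\}$. Let $\tau_j=h((1+\varepsilon)^j-1)$, and let $R$ be the least index with $\tau_R\ge h/\varepsilon$. Call the oracle with $c(\delta,\tau)$ for all $\delta\in\Delta$ and $\tau\in\{\tau_1,\dots,\tau_R,\infty\}$, and return the answer with the least value of $f$. Since $R=O(\varepsilon^{-1}\log(1/\varepsilon))$, the number of calls is as stated.

Let $x^*$ be optimal for (3), and let $z^*$ attain the minimum in (5) for $x^*$.

*Claim.* There are $\delta\in\Delta$ and $z\ge\delta$ with $\psi_\delta(x^*,z)\le(1+\varepsilon)g(x^*)$.

If $z^*\ge\delta_K$, take $\delta=\delta_K$ and $z=z^*$. Otherwise let $D$ be the least threshold greater than $z^*$. If $z^*\ge D/2$, let $\delta=z$ be the least multiple of $\varepsilon D/2$ that is at least $z^*$. Then $z-z^*\le\varepsilon z^*$, so $\psi(x^*,z)\le\psi(x^*,z^*)+\varepsilon hz^*$. If $z^*<D/2$, let $z=z^*$ and let δ be the largest element of Δ not exceeding $z^*$. For $i\in B$, $d_i\le z^*$ implies $d_i\le\delta$, while $d_i>z^*$ implies $z^*-\delta\le\varepsilon D/2\le\varepsilon(d_i-z^*)$. Thus $(d_i-\delta)^+\le(1+\varepsilon)(d_i-z^*)^+$. The claim follows in each case.

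We use Lemma 1 with these $\delta,z$ and with $\bar x=x^*$. By the claim, $hz+\Lambda\le(1+\varepsilon)\xi$. So it suffices to find an oracle answer $x$ with $f(x)\le(1+\varepsilon)\rho(hz+\Lambda)$. If $z=0$, part 1 of the lemma provides it. Let $z>0$ and $\bar s=\Lambda/z$.

Suppose that $s(\tau_j)\ge\bar s$ for some $j\in[1,R]$, and take the least such $j$. Then $h+\tau_{j-1}\le\rho(h+\bar s)$, trivially if $j=1$ and by (4) if $j>1$. By part 2 of the lemma, the answer for $c(\delta,\tau_j)$ satisfies

$$f(x)\le(h+\tau_j)z=(1+\varepsilon)(h+\tau_{j-1})z\le(1+\varepsilon)\rho(h+\bar s)z.$$

Otherwise $s(\tau)=\bar s$ for some $\tau>\tau_R$. For this τ and $i\in C$, we have $b_i\le h\le\varepsilon\tau$, and so $\theta_i\ge1/(1+\varepsilon)$. Hence

$$\alpha(\bar s+b(C))\le(1+\varepsilon)\alpha\Big(s(\tau)+\sum_{i\in C}\theta_ib_i\Big)=(1+\varepsilon)\tau.$$

By part 1 of the lemma, the answer for $c(\delta,\infty)$ satisfies $f(x)\le(1+\varepsilon)(h+\tau)z\le(1+\varepsilon)\rho(h+\bar s)z$. □

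The proofs of Theorems 1–4 use only the nonnegativity of the variables outside $B$. They therefore remain valid if some of these variables are general integers.

## 4. Lower bounds

Throughout this section we fix $q\ge1$ and rational numbers $\alpha\ge1$, $h>0$ and $b_1,\dots,b_q\in(0,h]$. Let ρ be given by (4) with $C=[1,q]$, and fix κ with $1\le\kappa<\rho$. By Proposition 1, there is a rational τ such that $s=s(\tau)$ satisfies

$$s>0,\qquad\kappa(h+s)<h+\tau. \tag{9}$$

The idea is easiest to see for $\alpha=q=h=b_1=1$, where $f=v_0+\max\{1,v_1\}$ can be arranged. The points $(v_0,v_1)=(1,0)$ and $(0,2)$ cost $2$, and their midpoint costs $3/2$. No linear objective prefers the midpoint to both endpoints. We can therefore make it hard to use without making the nominal problem hard.

### 4.1. A family of nominal problems

Define

$$p_0=\frac{\alpha s}{\tau},\quad V_0=\tau,\qquad p_j=\frac{\alpha b_j}{\tau+b_j},\quad V_j=\frac{\tau+b_j}{b_j},\quad j\in[1,q].$$

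The $p_j$ are positive, and by (4) they sum to one. Moreover $V_0p_0/\alpha=s$ and $V_jp_j/\alpha=1$ for $j\in[1,q]$. Put $\mu=1/(1-\max_jp_j)>1$.

For $N\ge3$, let $\mathcal T$ be the set of all clauses with three literals on distinct variables among $\sigma_1,\dots,\sigma_N$. A *block* is a vector $(\sigma,\pi,e)$ in the unit cube, with coordinates $\pi_{T1},\pi_{T2},\pi_{T3},e_T$ for each $T\in\mathcal T$. We use two polytopes of blocks.

- $G$ is defined by $\pi_{T1}+\pi_{T2}+\pi_{T3}+e_T\ge1$ for all $T$.
- $G'$ is defined by $\pi_{Tl}=\sigma_i$ if the $l$th literal of $T$ is $\sigma_i$, and $\pi_{Tl}=1-\sigma_i$ if it is the negation of $\sigma_i$.

Both are integral. Indeed, the constraints of $G$ have disjoint supports and unit coefficients, and $G'$ is an affine image of a cube with binary vertices. A binary block in $G\cap G'$ has $e_T=1$ for every clause $T$ that σ violates. Conversely, each assignment σ extends to a binary block in $G\cap G'$ in which $e$ is exactly the indicator vector $e(\sigma)$ of the violated clauses.

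Let $u=(u^{jk})_{0\le j<k\le q}$ consist of one block for each pair of indices. For $j\in[0,q]$, let $H_j$ be the set of all $u$ in the unit cube with $u^{jk}\in G$ for $k>j$ and $u^{kj}\in G'$ for $k<j$. Each $H_j$ is a product of integral polytopes, and

$$u\in H_j\cap H_k,\ j<k\quad\Longrightarrow\quad u^{jk}\in G\cap G'. \tag{10}$$

The nominal problem has binary variables $u$ and $\chi\in\{0,1\}^{\lceil h\rceil}$, and nonnegative continuous variables $\omega^j,\lambda_j,v_j$ for $j\in[0,q]$. Its LP relaxation $\mathcal F^N_{LP}$ is

$$\begin{aligned}&\chi=\mathbf 1,\qquad u=\sum_{j=0}^q\omega^j,\qquad\mathbf 1'\lambda=1,\\ &\omega^j\in\lambda_jH_j,\qquad V_j\lambda_j/\alpha\le v_j\le V_j\lambda_j,\qquad v_j\ge V_j\big(1-\mu(1-\lambda_j)\big),\qquad j\in[0,q].\end{aligned}\tag{11}$$

Here $\omega^j\in\lambda_jH_j$ stands for the constraints of $H_j$ with right sides multiplied by $\lambda_j$. Let $\mathcal F^N$ be the set of points of (11) with $u$ binary. System (11) has $n=\Theta(N^3)$ variables and $O(N^3)$ constraints.

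**Lemma 4.** *The polytope $\mathcal F^N_{LP}$ is α–tight, and the nominal problem over $\mathcal F^N$ has a polynomial α–approximation algorithm for $c\ge0$. If $\alpha=1$, then $\mathcal F^N_{LP}=\operatorname{conv}(\mathcal F^N)$.*

*Proof.* Call a point *pure* if, for some $j$, we have $\lambda_j=1$, $v_j=V_j$, and $u=\omega^j$ is a vertex of $H_j$, while $\chi=\mathbf 1$ and all other variables vanish. Since $\mu\ge1$, pure points belong to $\mathcal F^N$.

Take any point of (11) and raise each $v_j$ to $V_j\lambda_j$. No coordinate grows by more than the factor α, and the result is a convex combination of pure points. Hence, for $c\ge0$, the best pure point costs at most α times the LP optimum. It is found by solving one linear program over each $H_j$. If $\alpha=1$, raising the $v_j$ changes nothing, which proves the last statement. □

We now specify the uncertainty. The variables $v_1,\dots,v_q$ have $d=1$ and bounds $b_1,\dots,b_q$. The variables χ have $d=b=1$. All other variables have $d=0$ and $b=1$. Thus exactly $q$ continuous variables are uncertain, and (4) gives the chosen ρ.

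A 3SAT instance $I$ is a nonempty list of clauses from $\mathcal T$. Let $\nu(I)$ be the least fraction of them that an assignment violates. For $M>0$, we encode $I$ in the nominal costs by

$$a'x=v_0+\frac M{|I|}\sum_{j<k}\sum_{T\in I}e^{jk}_T. \tag{12}$$

**Lemma 5.**

1. *For each assignment σ there is $x(\sigma)\in\mathcal F^N$ with $v_0=s$, $g(x(\sigma))=h$, and $e^{jk}=e(\sigma)$ for all $j<k$.*
2. *For the costs (12), $\xi\ge\min\{h+\tau,\ M\nu(I)\}$.*

*Proof.* 1. Let every block of $u$ be the extension of σ described above, so that $u\in H_j$ for all $j$. Put $\chi=\mathbf 1$, $\lambda_j=p_j$, $\omega^j=p_ju$ and $v_j=V_jp_j/\alpha$. The last constraint in (11) holds because $\mu(1-p_j)\ge1$. We have $v_0=s$, and every uncertain variable equals one. The bounds of these variables sum to at least $h$, so $g=h$.

2. Let $x\in\mathcal F^N$. If $\lambda_0=1$, then $v_0=\tau$. Spending the whole budget on χ gives $f(x)\ge h+\tau$. If $\lambda_j=1$ for some $j\ge1$, then $v_j=V_j$. Spending $b_j$ on $v_j$ and $h-b_j$ on χ gives $g(x)\ge b_jV_j+h-b_j=h+\tau$.

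Otherwise $\lambda_j,\lambda_k>0$ for some $j<k$. The vector $u$ is a vertex of the unit cube. It is also a convex combination, with positive weights, of the points $\omega^l/\lambda_l\in H_l$ with $\lambda_l>0$. So it equals each of them, and $u\in H_j\cap H_k$. By (10), $e^{jk}\ge e(\sigma)$ for some assignment σ. Hence $f(x)\ge M\nu(I)$. □

### 4.2. Algorithms

**Theorem 5.** *For the sets $\mathcal F^N$ and the uncertainty set above, approximating (3) within the factor κ is strongly $\mathcal{NP}$–hard.*

*Proof.* Take $M=|I|(h+\tau)$, so that all coefficients in (12) are polynomially bounded. If σ satisfies $I$, then $\xi\le f(x(\sigma))=h+s$. If $I$ is unsatisfiable, then $\nu(I)\ge1/|I|$, and $\xi\ge h+\tau$ by Lemma 5. By (9), a κ–approximation distinguishes the two cases. □

### 4.3. Linear programs

An *LP relaxation of MAX-3SAT* consists, for each $N$, of a polytope containing a point for every assignment, together with a linear objective for every instance. At the point of an assignment, this objective must equal the number of satisfied clauses. The size is the number of inequalities. The integrality gap is the supremum, over instances, of the LP maximum divided by the true maximum. We use the following result of Kothari, Meka and Raghavendra [12, Corollary 1.3].

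> There is a constant $H\ge1$ such that, for every $\varepsilon>0$, no LP relaxation of MAX-3SAT of size $2^{o(N^{1/H})}$ has integrality gap at most $8/7-\varepsilon$.

We transfer this bound by an affine reduction, in the spirit of [5].

**Theorem 6.** *There is an absolute constant $\gamma>0$ such that the robust problems over $\mathcal F^N$, with the uncertainty set above, have no κ–tight relaxations of size $2^{O(n^\gamma)}$.*

*Proof.* Let $\gamma=1/(4H)$, and suppose that such relaxations exist. Their size is $2^{o(N^{1/H})}$, because $n=\Theta(N^3)$. Put $M=9(h+\tau)$. By (9), we can choose $\varepsilon\in(0,1/56]$ with

$$\kappa(h+s+q^2M\varepsilon)<h+\tau. \tag{13}$$

Add to the $N$th relaxation the constraints $\eta=h$, $v_0=s$, $e^{jk}=e^{01}$ for all $j<k$, and $0\le e^{01}\le\mathbf 1$. By Lemma 5, for every σ the resulting system has a solution that projects to $(x(\sigma),h)$. Choose one such solution for each σ, and add bounds on all variables that keep these finitely many solutions feasible. This defines a polytope $\mathcal D_N$ with $2^{o(N^{1/H})}$ inequalities. With the objectives $\sum_{T\in I}(1-e^{01}_T)$, made linear by a constant coordinate, the polytopes $\mathcal D_N$ form an LP relaxation of MAX-3SAT.

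By the quoted result, there are an instance $I$ and a point of the corresponding $\mathcal D_N$ whose value $\bar e=|I|^{-1}\sum_{T\in I}e^{01}_T$ satisfies

$$1-\bar e\ge(8/7-\varepsilon)(1-\nu(I)).$$

A random assignment shows that $\nu(I)\le1/8$, so $\bar e\le\varepsilon$. Also $\bar e\ge0$ and $8/7-\varepsilon\ge9/8$, so $\nu(I)\ge1/9$.

Use the costs (12) for this instance. Lemma 5 gives $\xi\ge h+\tau$. The point just found is feasible for the original relaxation, and its value is

$$a'x+\eta=h+s+\tfrac12q(q+1)M\bar e\le h+s+q^2M\varepsilon.$$

By (13), this contradicts κ–tightness. □

Thus ρ cannot be lowered in Theorem 3, nor in Theorem 4 unless $\mathcal P=\mathcal{NP}$. By Proposition 1, the condition $\beta\le1-1/\alpha$ in Theorem 2 is also best possible: for rational parameters that violate it, some nominal problems with compact α–tight formulations have no α–tight robust relaxations of polynomial size. The case $\alpha=q=h=b_1=1$ reads as follows.

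**Corollary 1.** *Consider the Bertsimas–Sim model with $\Gamma=1$, nonnegative costs, and exactly one uncertain continuous variable. Every nominal problem with a 1–tight formulation of polynomial size has a 4/3–tight robust relaxation of polynomial size. For each $\kappa<4/3$, there are nominal problems whose convex hulls have polynomial size and whose robust counterparts have no κ–tight relaxation of polynomial size and are $\mathcal{NP}$–hard to approximate within κ.*

## 5. Conclusion

For nonnegative costs and one budget constraint, the strength of a compact nominal formulation passes to the robust mixed 0–1 problem with the factor ρ of (4). This factor is attained in the Bertsimas–Sim model and is approached within $1+\varepsilon$ for every budget uncertainty set. It cannot be improved in general. The 0–1 theorem of [1] extends with no loss precisely when the uncertain continuous variables can consume at most a fraction $1-1/\alpha$ of the budget.

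We do not know whether the factor $1+\varepsilon$ can be removed at polynomial size when the bounds $b_i$ are arbitrary rational numbers. Our lower bounds concern worst-case nominal problems, so particular classes may admit better factors. We have not tested the formulations computationally.
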